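\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\randucb}{\texttt{RandUCB}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\hth}{\widehat{\theta}_t}
\newcommand{\sth}{\theta^\star}
\newcommand{\T}{^{\mathsf T}}

\title{Old Dog, One Trick: A Short Regret Proof for Randomized UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\widetilde O(d\sqrt T)$ regret bound of \citet{vaswani} for \randucb{} in $d$-dimensional linear bandits with arbitrarily many arms. The proof compares the pulled arm with the arm that the deterministic upper confidence bound (UCB) algorithm would pull. One two-sided inequality between these arms shows that the regret is controlled by the wider of their confidence intervals, and that the pulled arm has the wider interval whenever the random multiplier exceeds the deterministic one. The second fact holds for every history and does not involve the true rewards. It replaces the optimism argument of earlier proofs. We obtain the original theorem under its original assumptions, with a smaller leading factor. The same argument applies to multi-armed and generalized linear bandits.
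\end{abstract}

\section{Introduction}

In a stochastic \emph{multi-armed bandit} (MAB), a learner repeatedly pulls one of several \emph{arms} and sees a random reward for that arm alone. Its \emph{regret} is the expected reward lost by not always pulling the best arm. In \emph{structured bandits}, such as linear and generalized linear bandits, the mean rewards are tied together by known features and an unknown parameter. This makes learning possible even with infinitely many arms.

\subsection{The classic analysis of UCB}

A UCB algorithm \citep{auer,abbasi} maximizes an estimated mean plus a fixed multiple of a confidence width. Its analysis is brief. When the confidence intervals are valid, the regret of a round is at most a multiple of the width of the pulled arm, and the squares of these widths have a logarithmic sum.

\citet{vaswani} introduced \randucb{}, which draws the multiplier afresh in each round. The multiplier may be too small in nearly every round, so the width of the pulled arm need not bound the regret. Their main theorem (Theorem~3 in their paper) shows that the regret in linear bandits is nevertheless $\widetilde O(d\sqrt T)$.

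\subsection{Analyses of randomized exploration}

Two families of arguments deal with such rounds. The first classifies the arms as sufficiently sampled or undersampled by comparing their widths with their unknown gaps. It then shows that an undersampled arm is pulled with some probability, and charges the regret to the narrowest undersampled arm. It originates with \citet{agrawal}, and \citet{vaswani} use the version of \citet{kvetonlin}.

The second family bounds the regret of an arbitrary round by the width of the arm pulled in an \emph{optimistic} round, one in which the winning index is at least the best true mean. It originates with \citet{abeille} and was extended by \citet{janz}. The shortest versions we know are those of \citet{hamidi}, who measure the regret against a baseline given by the largest lower confidence bound, and of \citet{lee}, who treat linear indices using Markov's inequality. Both families need three events to occur together: the intervals are valid, the perturbation is not too large, and the perturbation is large enough for optimism.

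Some recent analyses avoid this step under other hypotheses. \citet{abeillewhen} and \citet{benyahmed} require a curved action set. \citet{kitamura} modify Thompson sampling so that its bonus equals the UCB bonus on average. The theorem for \randucb{} assumes nothing about curvature or about the mean of the multiplier.

\section{Our Contribution}

We prove the main theorem of \citet{vaswani} by using a feature of \randucb{} that the arguments above ignore: all arms share the same multiplier. Everything that concerns randomization is contained in the proof of Lemma~\ref{lem:main} in Section~\ref{sec:meta}. It needs no classification of the arms, no baseline, no optimism event and no conditioning on good histories. Section~\ref{sec:compare} compares it with the earlier proofs step by step.

The lemma has two hypotheses, which are the two facts needed to analyze deterministic UCB. Checking them gives the minimax bound for the MAB (Section~\ref{sec:mab}), the main theorem (Theorem~\ref{thm:lin} in Section~\ref{sec:lin}), and a bound for generalized linear bandits (Section~\ref{sec:glb}). If $p$ is the probability that the multiplier is large enough and $q$ the probability that it is too large in absolute value, the original factor $1+2/(p-q)$ becomes $1/\sqrt p$. We use no result of \citet{vaswani}. The two standard facts about least squares are reproved in Appendix~\ref{app:ls}.

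Several ingredients have precedents. That a maximizer moves monotonically with a weight in the objective is a classical exchange argument (see, e.g., \citealp{topkis}), and \citet{death} discuss the UCB choice as a point on the trade-off curve between mean and uncertainty. \citet{kitamura} use the UCB arm as a comparator for expected index values. Working with second moments, which yields $1/\sqrt p$ rather than $1/p$, follows \citet{hamidi}, whose sieved greedy algorithm also forces the pulled arm to be uncertain enough by design. What we have not seen before is the use of the exchange argument in place of optimism in a regret proof.

\section{The \randucb{} Meta-Algorithm}\label{sec:meta}

Let $\cA$ be a set of arms. A pull of arm $i$ returns a fresh reward in $[0,1]$ with mean $\mu_i$. Write $\mu^\star=\sup_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. If arm $i_t$ is pulled in round $t$, the regret is $R(T)=\sum_{t=1}^T\E[\Delta_{i_t}]$.

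The history before round $t$ determines an estimate $\muhat_i(t)$ and a width $\C_i(t)\ge0$ for each arm. After a fixed number $\tau\ge0$ of initial rounds, \randucb{} pulls
\begin{equation}\label{eq:rule}
i_t\in\argmax_{i\in\cA}\bigl\{\muhat_i(t)+Z_t\,\C_i(t)\bigr\},
\end{equation}
where $Z_t$ is a copy of a real random variable $Z$, drawn independently of the history. The distribution of $Z$ is arbitrary, and $Z$ may be negative. We assume that maxima of this form are attained, and ties may be broken in any measurable way.

\subsection{Regret of the meta-algorithm}

The following lemma holds for any bounded family of real numbers $\mu_i$. When they are the mean rewards, $\Delta_i\le1$ and the sum being bounded is at least $R(T)-\tau$.

\begin{lemma}\label{lem:main}
Let $0<c_1<c_2$ and $c=c_1+c_2$. Let $p=\P(Z>c_1)>0$ and $q=\P(|Z|>c_2)$. Suppose that
\begin{itemize}
\item[\textup{(A)}] on an event $E$ of probability at least $1-\delta$, we have $|\muhat_i(t)-\mu_i|\le c_1\C_i(t)$ for all $i\in\cA$ and $\tau<t\le T$;
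\item[\textup{(B)}] we always have $\sum_{\tau<t\le T}\min\{1,c\,\C_{i_t}(t)\}^2\le c^2c_3$.
\end{itemize}
Then
\[
\sum_{\tau<t\le T}\E\bigl[\min\{1,\Delta_{i_t}\}\bigr]\le c\sqrt{c_3T/p}+T(q+\delta).
\]
\end{lemma}

\begin{proof}
Fix $t$ and drop it from the estimates and widths. Let $i=i_t$, and let $j$ be the \emph{UCB arm}, a maximizer of $\muhat_j+c_1\C_j$ chosen from the history alone. Each of the two arms beats the other under its own multiplier, that is,
\begin{equation}\label{eq:key}
c_1(\C_i-\C_j)\;\le\;\muhat_j-\muhat_i\;\le\;Z_t(\C_i-\C_j).
\end{equation}
Put $w_t=\min\{1,c\,\C_i\}$, $v_t=\min\{1,c\,\C_j\}$ and $m_t=\max\{w_t,v_t\}$.

\emph{The wider arm bounds the regret.} On $E$ we have $\mu^\star\le\muhat_j+c_1\C_j$ and $\mu_i\ge\muhat_i-c_1\C_i$. If also $|Z_t|\le c_2$, the right half of \eqref{eq:key} and $c_1<c_2$ give
\begin{equation}\label{eq:gap}
\Delta_i\le c_2|\C_i-\C_j|+c_1(\C_i+\C_j)\le c\max\{\C_i,\C_j\}.
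\end{equation}
Hence $\E[\min\{1,\Delta_i\}]\le\E[m_t]+q+\delta$.

\emph{The wider arm is pulled whenever $Z_t>c_1$.} Indeed, the two ends of \eqref{eq:key} then force $\C_i\ge\C_j$. So $m_t^2\le w_t^2+\mathbf I\{Z_t\le c_1\}\,v_t^2$ always. Since $v_t$ is independent of $Z_t$ and $v_t\le m_t$,
\begin{equation}\label{eq:moment}
\E[m_t^2]\le\E[w_t^2]+(1-p)\,\E[m_t^2],\qquad\text{that is,}\qquad \E[m_t^2]\le\E[w_t^2]/p.
\end{equation}
By Cauchy--Schwarz and (B), $\sum_t\E[m_t]\le\sqrt{T\sum_t\E[m_t^2]}\le c\sqrt{c_3T/p}$.
\end{proof}

When $c\ge1$ we have $\min\{1,c\,\C\}\le c\min\{1,\C\}$, so (B) follows from the familiar condition
\begin{equation}\label{eq:pot}
\sum_{\tau<t\le T}\min\{1,\C_{i_t}(t)^2\}\le c_3 .
\end{equation}

\subsection{Comparison with earlier proofs}\label{sec:compare}

\paragraph{Optimism}
The shortest earlier route we know is the baseline argument of \citet{hamidi}. Specialized to \randucb{}, it sets $B=\max_k\{\muhat_k-c_2\C_k\}$, splits $\Delta_i$ into $(\mu^\star-B)+(B-\mu_i)$, and proceeds as follows.
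\begin{enumerate}
\item If the intervals are valid and $|Z_t|\le c_2$, the second term is at most $c\,\C_i$.
\item If the intervals are valid and $Z_t>c_1$, the round is optimistic.
\item If the round is optimistic and $|Z_t|\le c_2$, the first term is at most $2c_2\C_i$.
\item On histories with valid intervals, the last bound is transferred to all values of $Z_t$ by dividing by the probability of $c_1<Z_t\le c_2$.
\end{enumerate}
The two terms are then summed over the rounds. The proof of \citet{vaswani} has counterparts of all four steps, with the narrowest undersampled arm in place of $B$.

In our proof the regret is not split, and steps 2 and 3 are replaced by comparing the two ends of \eqref{eq:key}. That comparison needs neither valid intervals nor an upper bound on $Z_t$. As a result, \eqref{eq:moment} is an unconditional inequality and $q$ never enters a denominator. The event $E$ is used once, just as for deterministic UCB, and it does not matter that $E$ depends on future rounds. For $p=1$ and $q=0$, the lemma gives the usual UCB bound with no extra factor.

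\paragraph{Coupling the arms}
The price is generality. The earlier arguments also cover other index policies, such as Thompson sampling, whereas \eqref{eq:key} needs the same $Z_t$ on both arms. In particular, we do not treat the uncoupled variant of \randucb{} in Theorem~2 of \citet{vaswani}.

\section{Multi-Armed Bandit}\label{sec:mab}

\subsection{Instantiating \randucb{}}

Let $|\cA|=K$. The algorithm first pulls every arm once, so $\tau=K$. If arm $i$ has been pulled $s_i(t)$ times before round $t$, then $\muhat_i(t)$ is the average of those rewards and $\C_i(t)=1/\sqrt{s_i(t)}$.

\subsection{Regret of \randucb{} for MAB}

\begin{theorem}\label{thm:mab}
Let $c_1=1+\sqrt{\ln(KT^2)}$ and $c_3=2K\ln(1+T/K)$, and suppose $\P(Z>c_1)>0$. For every $c_2>c_1$,
\[
R(T)\le(c_1+c_2)\sqrt{\frac{c_3T}{\P(Z>c_1)}}+T\,\P(|Z|>c_2)+K+1.
\]
\end{theorem}

\begin{proof}
By Hoeffding's inequality \citep{hoeffding}, the average of the first $s$ rewards of an arm differs from its mean by more than $c_1/\sqrt s$ with probability at most $2e^{-2c_1^2}\le1/(KT^2)$. A union bound over the arms and over $s\le T$ gives (A) with $\delta=1/T$.

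Suppose arm $i$ is pulled $n_i$ times after the initial rounds. Using $1/s\le2\ln(1+1/s)$ and the concavity of the logarithm,
\[
\sum_{K<t\le T}\C_{i_t}(t)^2=\sum_{i}\sum_{s=1}^{n_i}\frac1s\le2\sum_i\ln(1+n_i)\le c_3 .
\]
This is \eqref{eq:pot}. Since $c_1+c_2\ge1$, Lemma~\ref{lem:main} applies.
\end{proof}

As $1/\sqrt p\le1+2/(p-q)$ whenever $p>q$, this implies Theorem~1 of \citet{vaswani}.

\section{Structured Bandits}

Now $\cA$ may be infinite. Arm $i$ has a feature vector $x_i\in\mathbb R^d$ with $\|x_i\|\le1$, and the unknown parameter satisfies $\|\sth\|\le1$. As in \citet{vaswani}, $d\ge2$. For the analysis we may replace the set of features by its closure. By continuity, this leaves the optimal value unchanged and the pulled arm remains a maximizer. The UCB arm then exists by compactness.

Let $X_t=x_{i_t}$, let $Y_t$ be the reward in round $t$, and let $\eta_t$ be $Y_t$ minus the mean reward of arm $i_t$. For $\lambda>0$ put
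\[
G_t=\sum_{\ell<t}X_\ell X_\ell\T,\qquad M_t=\lambda I+G_t,\qquad S_t=\sum_{\ell<t}\eta_\ell X_\ell ,
\]
and write $\|x\|_M=\sqrt{x\T Mx}$. The following standard facts hold however the arms are chosen. They are proved in Appendix~\ref{app:ls}.

\begin{proposition}[\citealp{abbasi}]\label{prop:ls}
Let $\delta\in(0,1)$ and $D=d\ln(1+T/(d\lambda))$.
\begin{itemize}
\item[\textup{(i)}] With probability at least $1-\delta$, we have $4\|S_t\|_{M_t^{-1}}^2\le2\ln(1/\delta)+D$ for all $t\le T$.
\item[\textup{(ii)}] We always have $\sum_{t=1}^T\min\{1,\|X_t\|^2_{M_t^{-1}}\}\le2D$.
\end{itemize}
\end{proposition}

\subsection{Linear bandits}\label{sec:lin}

\subsubsection{Instantiating \randucb{}}

Here $\mu_i=\langle x_i,\sth\rangle$. The algorithm follows \eqref{eq:rule} from the first round, with
\[
\hth=M_t^{-1}\sum_{\ell<t}Y_\ell X_\ell,\qquad \muhat_i(t)=\langle x_i,\hth\rangle,\qquad \C_i(t)=\|x_i\|_{M_t^{-1}} .
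\]

\subsubsection{Regret of \randucb{} for linear bandits}

\begin{theorem}[Main theorem]\label{thm:lin}
Let
\[
c_1=\sqrt\lambda+\frac12\sqrt{d\ln\Bigl(T+\frac{T^2}{d\lambda}\Bigr)},\qquad c_3=2d\ln\Bigl(1+\frac{T}{d\lambda}\Bigr).
\]
Take any $c_2>c_1$, and put $p=\P(Z>c_1)$ and $q=\P(|Z|>c_2)$. If $p>0$, then
\[
R(T)\le(c_1+c_2)\sqrt{c_3T/p}+Tq+1 .
\]
In particular, if $p>q$, then
\begin{equation}\label{eq:orig}
R(T)\le(c_1+c_2)\Bigl(1+\frac{2}{p-q}\Bigr)\sqrt{c_3T}+Tq+1 .
\end{equation}
\end{theorem}

\begin{proof}
The case $T=1$ is trivial, so let $T\ge2$. Then $c_1+c_2>\sqrt{2\ln2}>1$, and Proposition~\ref{prop:ls}(ii) is \eqref{eq:pot}. This gives (B).

Next, $\hth-\sth=M_t^{-1}(S_t-\lambda\sth)$. On the event in Proposition~\ref{prop:ls}(i) with $\delta=1/T$, and using $d\ge2$,
\[
\|\hth-\sth\|_{M_t}\le\sqrt\lambda+\|S_t\|_{M_t^{-1}}\le\sqrt\lambda+\tfrac12\sqrt{2\ln T+D}\le c_1 .
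\]
Cauchy--Schwarz now gives (A), and Lemma~\ref{lem:main} gives the first bound. The second follows from $1/\sqrt p\le1/p\le1/(p-q)$.
\end{proof}

Inequality \eqref{eq:orig} is Theorem~3 of \citet{vaswani}, where the condition $p>q$ is implicit. Their default distribution lies in $[0,3c_1]$ and has a constant mass $\varepsilon$ at $3c_1$. Taking $c_2=3c_1$ gives $R(T)\le4c_1\sqrt{c_3T/\varepsilon}+1$, which is $\widetilde O(d\sqrt T)$ for fixed $\lambda$ and $\varepsilon$.

\subsection{Generalized linear bandits}\label{sec:glb}

This extension is not needed for the main theorem. The mean reward of arm $i$ is now $g(\langle x_i,\sth\rangle)$, where $g$ is differentiable, $0<g'\le L$, and
\[
\kappa=\inf\{g'(\langle x,\theta\rangle):\|x\|\le1,\ \|\theta-\sth\|\le1\}>0 .
\]
We also assume that some $d$ arms have features $b_1,\dots,b_d$ with $\sum_kb_kb_k\T\succeq\rho I$, where $\rho>0$.

\subsubsection{Instantiating \randucb{}}

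Let $T\ge2d$ and $c_1=\sqrt{d\ln(T/d)+2\ln T}/(2\kappa)$. The algorithm first pulls each of these $d$ arms $n\ge\max\{4c_1^2,1\}/\rho$ times, so $\tau=dn$. Afterwards it uses the estimates $\langle x_i,\hth\rangle$, where $\hth$ minimizes
\[
F_t(\theta)=\sum_{\ell<t}\bigl[\psi(\langle X_\ell,\theta\rangle)-Y_\ell\langle X_\ell,\theta\rangle\bigr],\qquad\psi'=g .
\]
If there is no minimizer, it may pull any arm. \citet{vaswani} define the widths through $G_t$, but the events in their analysis use the Hessian $H_t=\sum_{\ell<t}g'(\langle X_\ell,\hth\rangle)X_\ell X_\ell\T$. We cover both choices. The proof is in Appendix~\ref{app:glb}.

\begin{theorem}\label{thm:glb}
Let $c_3=2d\ln(1+T/d)$. Put $(r,a)=(c_1,1)$ if the widths are $\|x_i\|_{G_t^{-1}}$, and $(r,a)=(c_1\sqrt L,\kappa)$ if they are $\|x_i\|_{H_t^{-1}}$. If $p=\P(Z>r)>0$, then for every $c_2>r$, with $q=\P(|Z|>c_2)$,
\[
R(T)\le L\,(r+c_2)\sqrt{\frac{c_3T}{a\,p}}+Tq+\tau+e^{\kappa^2}.
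\]
\end{theorem}

The leading term in Theorem~4 of \citet{vaswani} is $L(c_1+c_2/\sqrt\kappa)(1+2/(p-q))\sqrt{c_3T}$, with $p=\P(Z>c_1\sqrt L)$. It requires $p>q$, which forces $c_2>c_1\sqrt L$, so our leading term for Hessian widths is smaller. For $\kappa\le1$, as with the identity and logistic links, and the least admissible $n$, the term $\tau+e^{\kappa^2}$ has their order $O(d^2\ln T/(\kappa^2\rho))$.

\section{Conclusion}

Whenever \randucb{} draws a multiplier larger than that of UCB, it pulls an arm at least as uncertain as the UCB arm. This observation reduces its analysis to the two facts behind deterministic UCB, at the cost of a factor $1/\sqrt p$. Lemma~\ref{lem:main} does not depend on the form of the estimates or widths, so it applies to any model in which those two facts are available.

\appendix

\section{Standard facts about least squares}\label{app:ls}

The following argument is that of \citet{abbasi}. It does not use the rule by which arms are chosen.

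\begin{proof}[Proof of Proposition~\ref{prop:ls}]
For $t\le T+1$ the trace of $M_t$ is at most $d\lambda+T$. By the AM--GM inequality, $\ln(\det M_t/\lambda^d)\le D$.

(i) Given the history and the pulled arm, $\eta_t$ has mean zero and lies in an interval of length one. By Hoeffding's lemma, the conditional mean of $e^{s\eta_t}$ is at most $e^{s^2/8}$. Thus for each $u\in\mathbb R^d$, the process $\exp(2\langle u,S_t\rangle-\frac12u\T G_tu)$ is a nonnegative supermartingale starting at $1$. So is its average over $u\sim\mathcal N(0,\lambda^{-1}I)$, which by completing the square equals
\[
(\lambda^d/\det M_t)^{1/2}\exp\bigl(2\|S_t\|^2_{M_t^{-1}}\bigr).
\]
By Ville's maximal inequality, such a process ever exceeds $1/\delta$ with probability at most $\delta$. Taking logarithms gives (i).

(ii) We have $\det M_{t+1}=(1+\|X_t\|^2_{M_t^{-1}})\det M_t$, and $\min\{1,y\}\le2\ln(1+y)$ for $y\ge0$. By telescoping, the sum is at most $2\ln(\det M_{T+1}/\det M_1)\le2D$.
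\end{proof}

\section{Regret bound for generalized linear bandits}\label{app:glb}

The estimation part of this proof is the usual localization argument for the maximum likelihood estimator \citep{li,kvetonglm}.

\begin{proof}[Proof of Theorem~\ref{thm:glb}]
Put $A=d\ln(T/d)+2\ln T=4\kappa^2c_1^2$ and $\delta=e^{\kappa^2}/T$. We may assume $\delta<1$ and $\tau<T$, since otherwise the bound is at least $T$. For $t>\tau$, the initialization gives $G_t\succeq\max\{4c_1^2,1\}I$. In particular $\|X_t\|_{G_t^{-1}}\le1$, and telescoping as in Appendix~\ref{app:ls} gives
\begin{equation}\label{eq:glbpot}
\sum_{\tau<t\le T}\|X_t\|^2_{G_t^{-1}}\le2\ln\frac{\det G_{T+1}}{\det G_{\tau+1}}\le2d\ln(T/d)\le c_3 .
\end{equation}

Call a round $t>\tau$ \emph{good} if $\|S_t\|_{G_t^{-1}}<\kappa c_1$. This is determined by the history. Apply Proposition~\ref{prop:ls}(i) with $\lambda=2$. Since $G_t+2I\preceq(1+2\kappa^2/A)G_t$ and $1+T/(2d)\le T/d$, with probability at least $1-\delta$ we have
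\[
4\|S_t\|^2_{G_t^{-1}}\le(1+2\kappa^2/A)(A-2\kappa^2)<A\qquad\text{for all }\tau<t\le T .
\]
On this event all these rounds are good.

Consider a good round and any $h$ with $\|h\|_{G_t}=c_1$. Then $\|h\|\le1/2$, so the mean value theorem gives
\[
\langle\nabla F_t(\sth+h),h\rangle\ge\kappa\|h\|_{G_t}^2-\langle S_t,h\rangle>0 .
\]
Hence the minimum of the strictly convex function $F_t$ over the ellipsoid $\|\theta-\sth\|_{G_t}\le c_1$ is attained in the interior, and it is the global minimum. Thus $\hth$ exists, $\|\hth-\sth\|_{G_t}\le c_1$, and $\kappa G_t\preceq H_t\preceq LG_t$. Writing $W_i(t)$ for the width used by the algorithm, we obtain for either choice
\begin{equation}\label{eq:glbconf}
|\langle x_i,\hth-\sth\rangle|\le r\,W_i(t),\qquad W_i(t)^2\le\|x_i\|^2_{G_t^{-1}}/a .
\end{equation}

We now apply Lemma~\ref{lem:main} to the numbers $\mu_i=L\langle x_i,\sth\rangle$. In good rounds take $\muhat_i(t)=L\langle x_i,\hth\rangle$ and $\C_i(t)=LW_i(t)$. In other rounds take both to be zero, so that every arm is a maximizer. Then the pulled arm satisfies \eqref{eq:rule} in every round $t>\tau$. By \eqref{eq:glbpot} and \eqref{eq:glbconf}, conditions (A) and (B) hold with $r$ in place of $c_1$ and $L^2c_3/a$ in place of $c_3$. Since $g$ is increasing and $L$-Lipschitz, the true gap of arm $i$ is at most $\min\{1,\mu^\star-\mu_i\}$. The lemma therefore bounds the regret after round $\tau$, and the initial rounds add at most $\tau$.
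\end{proof}

\end{document}
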